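# Spurious Convergence of Wide Shallow ReLU Networks from Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that gradient descent on a shallow ReLU network in the mean-field scaling can fail to fit a finite dataset, however wide the network is, when all weights and biases start as independent Gaussians. For any positive variances, any input dimension $d$ and any $n\ge 3d+2$, we construct an open set of $n$-point datasets on which training converges to a spurious local minimum. This holds for all small step sizes, with probability exponentially close to one in the width. The lower bound on the loss persists at infinite width. Earlier counterexamples required zero biases, or output weights so large relative to the hidden weights that they never change sign. In ours, training permanently empties the region of parameter space containing the neurons that could fit the remaining residual.

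## 1 Introduction

A basic question about neural network training is whether width alone allows gradient descent to fit the data. For networks with one hidden layer of $m$ neurons, what is known depends on the scaling of the output.

With the factor $1/\sqrt m$, wide networks behave like kernel machines and fit any nondegenerate dataset [1, 2]. With the mean-field factor $1/m$, the motion of the neurons does not vanish as $m\to\infty$, and their distribution follows a transport equation [3, 4]. Chizat and Bach [3] proved that, for sufficiently regular homogeneous models, a convergent flow started from a law with full support reaches a global minimum. Their argument has been extended to ReLU networks with regular data distributions [5] and to further smooth activations [6]. These results exclude the ReLU with a finite training set, where the velocity field is discontinuous.

Boursier and Flammarion [7] showed that this exclusion matters. On a three-point dataset, a small initialization leads to a spurious stationary point at every width. They assume that each neuron starts with $|c|\ge |w|$, where $c$ is its output weight and $w$ its hidden weights. Gradient flow conserves $c^2-|w|^2$, so no output weight can then change sign.

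Independent Gaussian initialization violates this assumption. It places neurons with $c\approx0$ in every direction $w$. These rotate slowly and can take either sign, so one might expect them to provide a descent direction whenever one is needed. To our knowledge, it has remained open whether wide ReLU networks with this initialization fit every finite dataset, or even almost every one.

We answer both questions negatively. Our labels form a concave tent with a small convex dimple at the top. While the network fits the tent, every neuron that could form a convex kink near the top is driven away. None of them ever returns.

### 1.1 Further related work

Spurious local minima of ReLU networks exist at large widths [8], but their existence does not show that random initialization leads to them. Holzmüller and Steinwart [9] prove failure for wide networks whose biases start at zero, so that all kinks start at the origin. On the positive side, global convergence in the mean-field scaling is known for linearly independent inputs [10].

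We use the observation of Williams et al. [11] that the residuals determine a piecewise linear velocity field, in which the hyperplane of a sample can attract or repel neurons. The concentration of neurons in a few directions was described earlier by Maennel et al. [12]. Our finite-time estimate of the residuals is a standard lazy-training argument [2, 13]. That argument does not give convergence here, because a small displacement suffices to remove all the neurons responsible for one mode of the kernel.

### 1.2 Main contributions

- We prove convergence to a spurious local minimum on an open set of datasets that does not depend on the width or the step size (Theorem 2). Gaussian and uniform initializations are both covered.
- We show that training empties an open cone of parameter space, which includes neurons with zero output weight (Proposition 4). The statement holds for every neuron, with no exceptional null set.
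- We show that the cone stays empty forever, although the residual does not vanish (Proposition 6). The proof treats discrete gradient descent directly.

## 2 Preliminaries

### 2.1 Problem Setup

A neuron is $\zeta=(w,c)$, with $w=(a,b)\in\mathbb R^d\times\mathbb R$ and $c\in\mathbb R$. We write $\tilde x=(x,1)$. The network and the loss are
$$f(x)=\big\langle c\,[w\cdot\tilde x]_+\big\rangle,\qquad L=\tfrac12|e|^2,\qquad e_j=y_j-f(x_j),$$
where $\langle\cdot\rangle$ averages over the neurons. At width $m$, the initial neurons are $m$ independent samples from a law $\mu$. At infinite width, $\langle\cdot\rangle$ integrates over the initial value with respect to $\mu$.

With gates $\chi_j=\mathbf 1[w\cdot\tilde x_j>0]$, one training step is
$$w^+=w+\eta\,c\sum_j e_j\chi_j\tilde x_j,\qquad c^+=c+\eta\sum_j e_j[w\cdot\tilde x_j]_+ .\tag{1}$$
This is gradient descent with the mean-field learning rate $m\eta$. The index $k$ counts steps.

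**Assumption on $\mu$.** The variables $a_1,\dots,a_d,b,c$ are independent and sub-Gaussian. The $a_i$ are symmetric and identically distributed. The $a_i$ and $b$ have bounded densities that are positive near $0$. Finally, $\mathbb Ec=0$ and $c\ne0$ almost surely.

### 2.2 The Datasets

Fix $n\ge3d+2$ and let $N=n-2d$. The samples consist of a *cluster* $\mathcal C=\{0,\dots,N-1\}$ and a set $\mathcal A$ of $2d$ *anchors*. We first define *collapsed* inputs $x_j^\circ$. They equal $0$ on $\mathcal C$, and on $\mathcal A$ they run through $\pm\ell$ times the coordinate vectors. Their gates are denoted $\chi_j^\circ$, and their tangent kernel is
$$\Theta_{ij}=\mathbb E_\mu\Big[c^2\chi_i^\circ\chi_j^\circ\,\tilde x_i^\circ\cdot\tilde x_j^\circ+[w\cdot\tilde x_i^\circ]_+[w\cdot\tilde x_j^\circ]_+\Big].$$

**Lemma 1.** *For large $\ell$, we have $\Theta v=\lambda v$, where $\lambda>0$, $v=1$ on $\mathcal C$, $v=-\beta$ on $\mathcal A$, and $0<\beta\le 1/(32d)$.*

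The proof is in Appendix A. Fix such an $\ell$. Fix also distinct nonzero vectors $\xi_1,\dots,\xi_{N-1}$ in the unit ball that span $\mathbb R^d$ and sum to zero, and let $\xi_0=0$. Let $\gamma^\circ$ equal $-1$ at index $0$, $1/(N-1)$ on the rest of $\mathcal C$, and $0$ on $\mathcal A$.

For small $\theta,\alpha>0$, put $\varepsilon=\alpha^3$. The reference dataset is
$$x_j=\varepsilon\xi_j\ \ (j\in\mathcal C),\qquad x_j=x_j^\circ\ \ (j\in\mathcal A),\qquad y=\alpha v+\tfrac{\alpha\theta}{8}\gamma^\circ .$$
For example, when $d=1$ and $n=5$, the inputs can be $-\ell,-\varepsilon,0,\varepsilon,\ell$, with labels
$$\alpha\,\big(-\beta,\ 1+\tfrac\theta{16},\ 1-\tfrac\theta8,\ 1+\tfrac\theta{16},\ -\beta\big).$$
Let $\mathcal U$ be the open set of datasets whose inputs and labels are each at distance less than $\varepsilon^3$ from the reference ones. We allow every step size $0<\eta\le\varepsilon^2$.

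**Conventions.** Constants $C$ and $\kappa$ depend on $d,n,\mu,\ell$ and the $\xi_j$, but not on $\theta$ or $\alpha$. We first take $\theta$ small, and then $\alpha$ small. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$ with $\theta$ fixed. They are uniform in the neuron, the step, the width, $\eta$ and the dataset.

The proofs replace $\langle g\rangle$ by $\mathbb E_\mu g$ for finitely many functions $g$ of the initial neuron. Each satisfies $|g|\le C|\zeta|^2$, and none depends on $\eta$ or on the choice of dataset in $\mathcal U$. We work on the event that all these replacements have error at most $\alpha^2$. By Bernstein's inequality, its probability is at least $1-C_\alpha e^{-m/C_\alpha}$. The rest of the argument is deterministic.

For a dataset in $\mathcal U$, split the cluster labels into their least-squares affine fit and its residual:
$$y_j=G^*\cdot\tilde x_j+\delta\gamma_j\quad(j\in\mathcal C),\qquad \sum_{j\in\mathcal C}\gamma_j\tilde x_j=0,\qquad\gamma_0=-1 .$$
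Set $\gamma=0$ on $\mathcal A$. In the coordinates $x/\varepsilon$, this is an $O(\varepsilon^2)$ perturbation of a regression problem with a fixed full-rank design. Hence
$$G^*=(0,\alpha)+o(\alpha),\qquad\delta=\alpha\theta/8+o(\alpha),\qquad\gamma=\gamma^\circ+o(1).$$
In particular, $x_0$ is the convex combination of the other cluster points with weights $\gamma_j$. Jensen's inequality gives
$$f\text{ concave on the convex hull of the cluster}\ \Longrightarrow\ \gamma\cdot e\ge\delta|\gamma|^2\ \Longrightarrow\ L\ge\tfrac12\delta^2|\gamma|^2.\tag{2}$$

### 2.3 Describing the Network State

Bars denote the initial values of a neuron, and $R=|\bar\zeta|$. A neuron is *dead* if all its gates vanish, after which it never moves. Otherwise it is *live*.

Let $z=w\cdot\tilde x_0$. The *wedge* $W$ is the set of $w$ whose gates are not all equal on the cluster. The cluster has diameter at most $3\varepsilon$, and its convex hull contains a ball of radius $\varepsilon/C$ about $x_0$. Therefore
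$$w\in W\ \Rightarrow\ \max_{j\in\mathcal C}|w\cdot\tilde x_j|\le3\varepsilon|a|,\qquad\quad w\notin W\ \Rightarrow\ |z|\ge\varepsilon|a|/C.\tag{3}$$

Define linear maps $B$ and $D$, with values in $\mathbb R^{\mathcal A}\times\mathbb R^{d+1}$, by
$$Be=\Big((e_j)_{j\in\mathcal A},\ \sum_{j\in\mathcal C}e_j\tilde x_j\Big),\qquad Du=\big((\chi_j\,\tilde x_j\cdot u)_{j\in\mathcal A},\ \chi_0u\big).$$
The map $D$ depends on the neuron through its gates. We call $P=Be$ the *coarse force*. Outside the wedge, (1) becomes
$$w^+=w+\eta\,c\,D^\top P,\qquad c^+=c+\eta\,P\cdot Dw.\tag{4}$$
Inside the wedge, (3) shows that the formula for $c^+$ holds with error at most $C\eta\varepsilon|a||e|$. Since $B\gamma=0$, only neurons in the wedge feel the dimple $\delta\gamma$.

## 3 Training Dynamics

Our main result is the following theorem, proved in Appendix D.

**Theorem 2.** *Let $d\ge1$ and $n\ge3d+2$, and let $\mu$ satisfy the assumption above. There is $\omega>0$ with the following property. For every $\tau>0$ there are constants $\eta_0,C_0>0$ and a nonempty open set of $n$-point datasets, with distinct inputs and $y\neq0$, such that the following hold with probability at least $1-C_0e^{-m/C_0}$, simultaneously for all these datasets and all $\eta\in(0,\eta_0]$.*

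1. *The loss satisfies $L_k\ge\omega|y|^2$ at every step $k$.*
2. *Every neuron converges, along a path of length at most $\tau$ times its initial norm.*
3. *The limit is a local minimum of $L$ that is not global. Zero loss could have been reached from the initialization by changing only the output weights.*

*Parts 1 and 2 hold deterministically at infinite width.*

At infinite width the initial loss is $|y|^2/2$, so a fixed fraction of it is never removed. The bound is uniform, so it passes to every limit of the predictions as $\eta\to0$ and $m\to\infty$, in either order or jointly. In particular, it holds for every gradient flow trajectory obtained as a limit of gradient descent.

### 3.1 Dynamics of the Residuals

Define $T$ by $e^{-\lambda T}=\theta$, and let
$$k_1=\lceil T/\eta\rceil,\qquad k_2=\lceil 2T/\eta\rceil,\qquad\varphi_k=\alpha e^{-\lambda k\eta}.$$
Up to step $k_2$, the network fits the tent and ignores the dimple (Appendix A).

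**Lemma 3.** *For $k\le k_2$ we have $e_k=\varphi_kv+\delta\gamma+o(\alpha)$. During these steps, each neuron travels a distance $O(\alpha)R$.*

### 3.2 Dynamics Near the Cluster

Before step $k_1$, the residual is positive on the cluster and negative on the anchors. The cluster therefore repels kinks with $c>0$ and attracts kinks with $c<0$. Moreover, the anchors make $c$ decrease whenever the kink is near the cluster.

This last fact deals with small output weights. A neuron that is near the cluster with $c\approx0$ at step $k_1$ must have had $c>0$ earlier, and so it has already been pushed away. The next proposition, proved in Appendix B, makes this precise.

**Proposition 4.** *There is $\kappa>0$ such that, at step $k_1$, every neuron is of at least one of the following types:*

- *dead;*
- *negative, meaning $c\le-\kappa\alpha R$;*
- *far, meaning $|z|\ge\kappa\alpha(|c|+\alpha R)$.*

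### 3.3 Long-Time Dynamics

An error in the slope of $f$ across the cluster exerts only a weak force. Over a long time, however, correcting it could move neurons back into the wedge. We therefore need the slope to be nearly correct already (Appendix B).

**Lemma 5.** *At step $k_2$ we have $|\langle c\,a\,\chi_0\rangle|\le C\theta\alpha$.*

After step $k_2$, the dimple expels negative neurons from the wedge before their output weights can change sign. The remaining coarse force is too small in total to bring the far neurons back (Appendix C).

**Proposition 6.** *We have $\sum_{k\ge k_1}\eta|P_k|\le C\theta\alpha$. Every neuron has total path length $O(\alpha)R$ and visits $W$ finitely often. For all $k\ge k_1$, negative neurons satisfy $c\le-\kappa\alpha R/2$, and far neurons satisfy $|z|\ge\kappa\alpha^2R/2$.*

Thus, from step $k_1$ on, the network is concave on the ball of radius $\kappa\alpha^2/8$ about $x_0$. This ball contains the cluster.

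## 4 Concluding Remarks

Full support at initialization does not guarantee global convergence for ReLU networks on finite data. The proofs for regular models use a continuous flow to preserve a topological property of the support. A repelling sample tears the support, and the gap can extend across $c=0$. Since the bad datasets form an open set, assuming that the data are generic does not restore the guarantee.

Our construction uses closely spaced inputs and small labels. By homogeneity, it is equivalent to labels of order one with a large initialization scale that does not depend on the width. We do not settle the case of small Gaussian initialization with well-separated inputs. We also do not treat stochastic gradients, or solutions of the subgradient inclusion that are not limits of gradient descent.

## References

[1] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

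[2] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

[3] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[4] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[5] S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.

[6] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[7] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR, 2025.

[8] C. Yun, S. Sra, A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. ICLR, 2019.

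[9] D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. JMLR, 2022.

[10] Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR, 2022.

[11] F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna. Gradient dynamics of shallow univariate ReLU networks. NeurIPS, 2019.

[12] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.

[13] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

# Appendix

## A Kernel Computations

Let $B^\circ,D^\circ$ be the maps $B,D$ for the collapsed inputs, and set
$$K=\mathbb E_\mu\big[c^2D^\circ D^{\circ\top}+(D^\circ w)(D^\circ w)^\top\big].$$
Then $\Theta=B^{\circ\top}KB^\circ$. In particular, $\Theta\gamma^\circ=0$.

The matrix $K$ is positive definite. Indeed, suppose that $p=((p_j)_{j\in\mathcal A},p_{\mathcal C})$ satisfies $p^\top Kp=0$. Then, almost surely,
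$$\sum_{j\in\mathcal A}p_j\chi_j^\circ\tilde x_j^\circ+\chi_0^\circ p_{\mathcal C}=0 .$$
The $2d+1$ hyperplanes $w\cdot\tilde x_j^\circ=0$ are distinct, and each open cone that they cut out has positive probability. Comparing two cones separated by a single hyperplane shows that the corresponding component of $p$ vanishes.

### A.1 Proof of Lemma 1

The law of $a$ is invariant under signed permutations. Hence $\Theta$ preserves the space of vectors that are constant on $\mathcal C$ and on $\mathcal A$. It acts there by
$$\begin{pmatrix}Nt_{00}&2d\,t_{01}\\ Nt_{01}&t_{11}\end{pmatrix}.$$
Here $t_{00}=\Theta_{00}$ does not depend on $\ell$. The cluster–anchor entry $t_{01}$ is positive and grows at most linearly in $\ell$. Finally,
$$t_{11}=\frac1{2d}\sum_{i,j\in\mathcal A}\Theta_{ij}\ge\frac1{2d}\,\mathbb E[\ell a_1+b]_+^2$$
grows quadratically.

The smaller eigenvalue $\lambda$ is less than both diagonal entries. Its eigenvector is $(1,-\beta)$ with $\beta=Nt_{01}/(t_{11}-\lambda)$, which is positive and tends to zero as $\ell\to\infty$. Since $K\succ0$ and $B^\circ v\ne0$, we have $\lambda>0$. ∎

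### A.2 Proof of Lemma 3

Call a neuron *marginal* if $|\bar w\cdot\tilde x_j^\circ|\le\sqrt\alpha R$ for some $j$. By dominated convergence,
$$\langle R^2\,\mathbf 1_{\rm marginal}\rangle=o(1).\tag{5}$$
A non-marginal neuron that has moved by $O(\alpha)R$ still has its initial collapsed gates. In particular, it lies outside $W$.

We argue by induction on $k\le k_2$, assuming that all earlier residuals have norm at most $2|y|$. By (1), each neuron has then traveled $O(\alpha)R$.

In one step, the outputs of a marginal neuron change by $O(\eta\alpha)R^2$. Those of a non-marginal neuron change by $\eta\,\Theta_{\bar\zeta}\,e+o(\alpha)\eta R^2$, where $\Theta_{\bar\zeta}$ is the integrand defining $\Theta$. Averaging and using (5) gives
$$e^+=(I-\eta\Theta)e+\eta\,o(\alpha).$$
The initial residual is $y+o(\alpha)$, because $c$ is centered and independent of $w$. Since $\|I-\eta\Theta\|\le1$ and $k_2\eta=O(1)$,
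$$e_k=(I-\eta\Theta)^k\big(\alpha v+\tfrac{\alpha\theta}8\gamma^\circ\big)+o(\alpha)=\varphi_kv+\delta\gamma+o(\alpha).$$
This also closes the induction. ∎

## B Motion Near the Cluster

### B.1 Proof of Proposition 4

Let $s_k=\eta\varphi_k$ and
$$S=\sum_{k<k_1}s_k=(1-\theta)\alpha/\lambda+o(\alpha).$$
For $k<k_1$ we have $\varphi_k\ge\alpha\theta$. By Lemma 3, the residuals lie in $[\varphi_k/2,\,2\varphi_k]$ on $\mathcal C$ and in $[-2\beta\varphi_k,\,-\beta\varphi_k/2]$ on $\mathcal A$.

Put $q=\max_{i\in\mathcal C}w\cdot\tilde x_i$, so that $q>0$ exactly when some cluster point is active. For $i\in\mathcal C$ and every $j$, we have $\tilde x_i\cdot\tilde x_j=1+o(1)$. One step therefore changes $w\cdot\tilde x_i$ by $c\,s_kU_i$, where $|U_i|\le C$ and
$$U_i\ge\tfrac14\ \text{ if }q>0,\qquad U_i\le-\tfrac\beta4\ \text{ if }q\le0\text{ and the neuron is live}.\tag{6}$$
The first bound uses $4d\beta\le1/8$. For a live neuron, it follows that
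$$|q^+-q|\le C|c|s_k,\qquad\text{and}\qquad|q^+|\ge|q|+\tfrac\beta4c\,s_k\ \text{ if }c>0.\tag{7}$$
Some anchor has preactivation at least $|a|/C-|q|$, while all cluster preactivations are at most $q$. Hence
$$c^+-c\le s_k\big(C|q|-|a|/C\big).\tag{8}$$

Let $c_*,q_*$ be the values at step $k_1$. Since $|e_k|\le C\varphi_k$, there is a constant $C_1\ge1$ with $|c_k-c_*|\le C_1\alpha R$ for all $k\le k_1$.

Consider a neuron that is live at step $k_1$, and hence at all earlier steps, and that has $c_*>-\kappa\alpha R$. We claim that, for all small $\kappa$,
$$|q_*|\ge\alpha(|c_*|+\alpha R)/C,\tag{9}$$
with $C$ independent of $\kappa$. Since $|z-q|\le6\varepsilon R=o(\alpha^2)R$, the proposition follows from (9) on decreasing $\kappa$.

*Case 1: $c_*\ge2C_1\alpha R$.* Then $c_k\ge c_*/2$ throughout. By (7), $|q_*|\ge\beta c_*S/8$, which gives (9).

*Case 2: $|c_*|\le2C_1\alpha R$.* It suffices to show $|q_*|\ge\alpha^2R/C$, so we may assume $|q_*|\le\alpha^2R$. Then $|c_k|\le C\alpha R$ and, by (7), $|q_k|\le C\alpha^2R$ throughout. As $|\zeta_k|=(1+o(1))R$, we get $|a|\ge R/2$ at all these steps. Now (8) gives a constant $C_2$ with
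$$c_{k+1}\le c_k-s_kR/C_2\qquad(k<k_1).$$

Consider the steps $k$ with $\sum_{k\le i<k_1}s_i\ge S/2$. Their weights $s_k$ sum to at least $S/2$. For small $\kappa$, each of them has
$$c_k\ge c_*+\frac{RS}{2C_2}\ge\frac{RS}{4C_2}.$$
On the other hand, every step with $c_k\le0$ has $|c_k|\le\kappa\alpha R$, because $c_k$ decreases to $c_*$. Summing (7) yields
$$|q_*|\ge\frac{\beta RS^2}{32C_2}-C\kappa\alpha RS\ge\frac{\alpha^2R}{C}$$
for small $\kappa$. ∎

### B.2 Proof of Lemma 5

At step $k_2$, write
$$\langle ca\chi_0\rangle=\langle(ca-\bar c\bar a)\chi_0\rangle+\langle\bar c\bar a\chi_0\rangle .$$

**The first term.** Marginal neurons contribute $o(\alpha)$ by (5). For the other neurons, Lemma 3 and (4) give
$$(ca-\bar c\bar a)\chi_0=\Big(\sum_{k<k_2}s_k\Big)\mathbf 1[\bar b>0]\sum_jv_j\chi_j^\circ\big(\bar c^2x_j^\circ+(\bar w\cdot\tilde x_j^\circ)\,\bar a\big)+o(\alpha)R^2,$$
where the collapsed gates are evaluated at $\bar w$. The anchors come in opposite pairs, so the main term is odd in $\bar a$ and has expectation zero. Using (5) again, the first term is $o(\alpha)$.

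**The second term.** Let $V=(N-d\beta)\alpha/\lambda$. We show that, at step $k_2$,
$$\chi_0=\mathbf 1\big[\bar b>V[-\bar c]_+\big]\tag{10}$$
outside a fixed set $\mathcal N$ of initial values with $\mathbb E[R^2\mathbf 1_{\mathcal N}]\le C\theta\alpha$. This proves the lemma, because the right side of (10) does not involve $\bar a$, which is independent of $(\bar b,\bar c)$ and centered.

By Lemma 3, (10) holds outside a slab $|\bar b|\le\Lambda\alpha R$, for some $\Lambda=O(1)$. Let $\mathcal N$ be the part of the slab where at least one of the following holds:
$$\min(|\bar c|,|\bar a_1|,\dots,|\bar a_d|)\le\sqrt\alpha R,\qquad|\bar b|\le\alpha^{3/2}R,\qquad|\bar b+V\bar c|\le2\theta V|\bar c| .$$
In the slab, $R\le2|(\bar a,\bar c)|$. Integrate first over $\bar b$, whose density is bounded. The three conditions then contribute $o(\alpha)$, $O(\alpha^{3/2})$ and at most $C\theta\alpha$ to $\mathbb E[R^2\mathbf 1_{\mathcal N}]$.

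Now take a neuron in the slab but outside $\mathcal N$. Up to step $k_2$, we have $c=(1+o(1))\bar c$ and $a_i=(1+o(1))\bar a_i$, and exactly one anchor of each pair is active. By Lemma 3, $z^+-z=c\,s_kU$, where:

- $U=N-d\beta+o(1)$ if the whole cluster is active;
- $U=-d\beta+o(1)$ if no cluster point is active;
- $U\ge1/2$ if $w\in W$ and $z\le0$, since every active cluster point then has $\gamma_j>0$.

If $\bar c>0$, then $|z|$ starts above $6\varepsilon R$ and increases without a change of sign. So (10) holds.

Suppose that $\bar c<0$. Once $z\le0$, this remains true up to step $k_2$. Indeed, inside $W$ the value of $z$ decreases. Outside $W$, (3) gives $|z|\ge\varepsilon\sqrt\alpha R/C$, which exceeds the size $O(\eta\alpha)R$ of a step. This proves (10) when $\bar b<0$.

If $\bar b>(1+2\theta)V|\bar c|$, induction shows that $z\ge\theta V|\bar c|>6\varepsilon R$ up to step $k_2$. Again (10) holds.

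Finally, let $0<\bar b<(1-2\theta)V|\bar c|$, and suppose that $z$ stays positive up to step $k_1$. By (6), each step decreases $z$ by at least $|c|s_k/4$. The steps with $z\le6\varepsilon R$ therefore have total weight $\sum s_k\le C\varepsilon R/|\bar c|=o(\alpha)$. At all other steps, the whole cluster is active. So $z$ decreases in total by at least $|\bar c|\big((1-\theta)V-o(\alpha)\big)$, which exceeds its initial value. This contradiction proves (10). ∎

## C Control for All Time

We need a linear estimate that does not depend on the small singular values of $B$.

**Lemma 7.** *Suppose that $E_{k+1}=(I-\eta KBB^\top)E_k+\rho_k$ for $0\le k<k'$, and let $\rho=\sum_k|\rho_k|$. Then*
$$\sum_{k<k'}\eta|BB^\top E_k|\le C(|E_0|+\rho),\qquad|B^\top E_{k'}|\le|B^\top E_0|+C\rho .$$

*Proof.* By superposition, it suffices to treat $\rho_k=0$. Let $u=K^{-1/2}E$ and $M=K^{1/2}BB^\top K^{1/2}$. Then $u^+=(I-\eta M)u$ with $0\preceq\eta M\preceq I$. Hence $|B^\top E|^2=u^\top Mu$ does not increase.

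Also, $BB^\top E=K^{-1/2}Mu$, and each eigenvalue $\sigma$ of $M$ satisfies $\sum_k\eta\sigma(1-\eta\sigma)^k\le1$. Summing over the $3d+1$ eigendirections gives the first bound. ∎

### C.1 Proof of Proposition 6

We prove by induction on $k_*\ge k_2$ that
$$\sum_{k_1\le k<k_*}\eta|P_k|\le\sqrt\theta\,\alpha,\qquad|e_k-\delta\gamma|\le\theta^{3/2}\alpha\quad(k_2\le k<k_*).\tag{11}$$
Lemma 3 and $B\gamma=0$ give
$$\sum_{k_1\le k<k_2}\eta|P_k|\le C\theta\alpha,\tag{12}$$
so (11) holds for $k_*=k_2$. Assume it for some $k_*$. All estimates below concern steps up to $k_*$ and are uniform in $k_*$. For a given neuron, $c_*$ and $z_*$ denote its values at step $k_1$.

**Step 1: far neurons.** As long as a far neuron stays outside $W$, (4) and (11) give
$$|\zeta|\le2R,\qquad|c-c_*|\le C\sqrt\theta\,\alpha R,\qquad|z-z_*|\le C\sqrt\theta\,\alpha(|c_*|+\alpha R).$$
For small $\theta$, the last quantity is at most $|z_*|/2$. Thus $z$ keeps its sign and $|z|\ge\kappa\alpha^2R/2>6\varepsilon R$. By (3), the neuron never enters $W$. Its path length is $O(\alpha)R$.

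**Step 2: negative neurons.** We show by an inner induction that
$$|\zeta|\le2R,\qquad|c-c_*|\le\kappa\alpha R/2.\tag{13}$$
While (13) holds, $c$ is negative and within a factor of two of $c_*$.

For $w\in W$, the sum $\sum_j\gamma_j\chi_j$ is at least $1/(2N)$ if $z\le0$, and at most $-1/(2N)$ if $z>0$. For $k\ge k_2$, (11) gives $|e_k-\delta\gamma|\le C\sqrt\theta\,\delta$. Hence, for small $\theta$, a step taken from $W$ at such a time preserves $\chi_0$ and increases $|z|$ by at least $\eta\delta|c_*|/C$.

The steps taken outside $W$ change $|z|$ by at most $C\alpha|c_*|$ in total. At every visit to $W$, we have $|z|\le6\varepsilon R\le\alpha|c_*|$. Summing from step $k_2$ to the latest visit shows that the number $n_W$ of visits satisfies $(n_W-1)\eta\delta\le C\alpha$. Therefore
$$\eta\,n_W=O(1).\tag{14}$$
This remains true if visits before step $k_2$ are included, since $k_2\eta=O(1)$.

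A step in $W$ has length $O(\eta\alpha)R$, and the steps outside $W$ are controlled by (4) and (11). The path length is therefore $O(\alpha)R$. By the error estimate following (4),
$$|c-c_*|\le C\sqrt\theta\,\alpha R+O(\varepsilon\alpha)R\le\kappa\alpha R/2 .$$
This extends (13) by one step and completes the inner induction.

All neurons thus have path length $O(\alpha)R$. Consequently, non-marginal neurons keep their initial gates, $|e_k|=O(\alpha)$ for $k\le k_*$, and
$$\sum_{k<k_*}|P_{k+1}-P_k|=O(\alpha).\tag{15}$$

**Step 3: a coarse state.** We would like to track $\langle c\chi_0w\rangle$, the affine piece of $f$ at $x_0$. This quantity jumps when a discrete step changes $\chi_0$, so we modify it slightly.

Suppose that $\chi_0$ changes between steps $k\ge k_2$ and $k+1$. By Steps 1 and 2, $w_k\notin W$. At step $k$, (3) and (4) then give
$$\varepsilon|a|/C\le|z|\le C\eta R|P_k| .$$
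So there is a constant $C_3$ such that, at every such change,
$$|w_k|,\ |w_{k+1}|\le r_k:=C_3\,\eta R|P_k|/\varepsilon .$$
Set $\hat w_k=[1-r_k/|w_k|]_+\,w_k$ for marginal neurons, with value $0$ if $w_k=0$. Set $\hat w_k=w_k$ for the others. Define
$$E_k=\Big((e_{k,j})_{j\in\mathcal A},\ \ G^*-\langle c_k\,\chi_0\,\hat w_k\rangle\Big),$$
where $\chi_0$ is evaluated at step $k$.

The shrinkage map is 1-Lipschitz in each of $w$ and $r$. When $\chi_0$ changes, we have $\hat w_k=0$ and $|\hat w_{k+1}|\le|r_{k+1}-r_k|$. By (15) and $\eta\le\varepsilon^2$, the contribution of a marginal neuron to $E_k$ thus has total variation $O(\alpha)R^2$ over $k_2\le k\le k_*$. By (5), these variations average to $o(\alpha)$.

A non-marginal neuron contributes $-cDw$ to $E_k$, with $D=D^\circ+o(1)$ constant in time. By (4), one step changes $cDw$ by
$$\eta\big(\bar c^2D^\circ D^{\circ\top}+(D^\circ\bar w)(D^\circ\bar w)^\top\big)P_k+o(1)\,\eta R^2|P_k| .$$
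Averaging, and using (5) and (11), we obtain
$$E_{k+1}=E_k-\eta KP_k+\rho_k',\qquad\sum_{k_2\le k<k_*}|\rho_k'|=o(\alpha).\tag{16}$$

**Step 4: closing the induction.** Outside $W$, we have $[w\cdot\tilde x_j]_+=\chi_0\,w\cdot\tilde x_j$ for all $j\in\mathcal C$. Together with (3) and $|\hat w_k-w_k|\le r_k$, this gives
$$e_k=B^\top E_k+\delta\gamma+h_k,\qquad|h_k|\le C\varepsilon\big\langle R^2\mathbf 1[w_k\in W]\big\rangle+C\varepsilon|P_k| .\tag{17}$$
Thus $|h_k|=O(\varepsilon)$ for $k_2\le k\le k_*$. By (11) and (14), we also have $\sum_{k_2\le k<k_*}\eta|h_k|=O(\varepsilon)$. Since $P_k=BB^\top E_k+Bh_k$, equation (16) has the form of Lemma 7, started at step $k_2$, with $\rho=o(\alpha)$.

Lemma 3 and (17) give $|B^\top E_{k_2}|\le C\theta^2\alpha$. This bounds the anchor components of $E_{k_2}$, and the inner product of its cluster component with $\tilde x_0$. The first $d$ coordinates of the cluster component are at most $C\theta\alpha$, by Lemma 5 and $G^*=(0,\alpha)+o(\alpha)$. Hence $|E_{k_2}|\le C\theta\alpha$.

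Lemma 7, (12) and (17) now yield
$$\sum_{k_1\le k<k_*}\eta|P_k|\le C\theta\alpha,\qquad|e_{k_*}-\delta\gamma|\le C\theta^2\alpha .$$
The second bound also gives $\eta|P_{k_*}|=o(\alpha)$. For small $\theta$, these estimates imply (11) for $k_*+1$. So (11) holds for all $k_*$, and the remaining claims follow from Steps 1 and 2. ∎

## D Proof of Theorem 2

Fix $\theta$ as above. Take $\alpha$ small enough for all the preceding estimates, and so that the path lengths $O(\alpha)R$ are at most $\tau R$. Let $\eta_0=\varepsilon^2$. Part 2 is then contained in Proposition 6.

**The loss.** For $k\ge k_1$, dead and far neurons are affine on the convex hull of the cluster, and negative neurons are concave. By (2), $L_k\ge\delta^2|\gamma|^2/2$.

For $k<k_1$, Lemma 3 and $\gamma\cdot v=0$ give $\gamma\cdot e_k=\delta|\gamma|^2+o(\alpha)$. Hence $L_k\ge\delta^2/4$ for every $k$. Since $|y|\le C\alpha$, Part 1 holds with $\omega=\theta^2/C$, which does not depend on $\tau$.

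**The limit.** By Proposition 6, $P_k\to0$, so $e_\infty-\delta\gamma\in\ker B$. Each neuron eventually stays outside $W$, so the limiting predictions on the cluster agree with an affine function. Thus $e_\infty-\delta\gamma$ also lies in the range of $B^\top$. We conclude that
$$e_\infty=\delta\gamma,\qquad L_\infty=\tfrac12\delta^2|\gamma|^2 .$$

**Local minimality.** We claim that each limiting neuron either has $c<0$, or has cluster preactivations that are all nonzero and of one sign. Proposition 6 gives this for negative and far neurons.

A dead neuron with $w\ne0$ has strictly negative preactivations on the cluster, since the cluster is interior to the convex hull of the anchors.

It remains to consider a neuron that reaches $w=0$ from a live state at a step $k<k_1$; almost surely, none starts there. Such a step requires $c_k\neq0$, and (7) excludes $c_k>0$. Moreover, $|w_k|\le Cs_k|c_k|$, so $c_{k+1}\le c_k+Cs_k^2|c_k|<0$. This proves the claim.

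Both alternatives are open conditions. At finite width, all nearby networks are therefore concave on the convex hull of the cluster. By (2), their loss is at least $L_\infty$.

**Zero loss is attainable.** The reference inputs are distinct, so the functions $w\mapsto[w\cdot\tilde x_j]_+$ have kinks on distinct hyperplanes. They are linearly independent on every neighborhood of the origin, and their Gram matrix under $\mu$ is positive definite.

By Bernstein's inequality, the empirical Gram matrix at initialization has least eigenvalue bounded away from zero, except with probability exponentially small in $m$. On our event, this matrix is locally Lipschitz in the inputs, uniformly in $m$. After shrinking $\mathcal U$ around the reference dataset, independently of $m$, it remains positive definite throughout $\mathcal U$. The initial features then span $\mathbb R^n$, so some choice of output weights interpolates the labels. This completes Part 3. ∎
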